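# SEMIALGEBRAIC MAPPINGS CAN HAVE UNCOMPUTABLE NEWTON ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a regular zero of a locally Lipschitz semialgebraic mapping, the Newton method converges with order at least $1+\gamma$, where $\gamma>0$ is a rational semismoothness exponent. We ask which numbers occur as the exact order, measured uniformly in the starting point. In one variable the order is infinite or the square root of a rational number. In two or more variables it can be any real number greater than 1. In three or more variables, the finite orders of mappings defined with rational coefficients are exactly the lower semicomputable numbers greater than 1. In particular, a piecewise cubic system with rational coefficients can have an uncomputable order. In twelve or more variables, the last two descriptions also hold for gradients of $C^2$ strongly convex semialgebraic functions.

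**Key words** Nonsmooth Newton method, order of convergence, semismoothness, semialgebraic mapping, semicomputable number, strongly convex function.

## 1 Introduction

The local theory of the nonsmooth Newton method rests on semismoothness [10, 14]. Bolte, Daniilidis and Lewis [4] proved that locally Lipschitz tame mappings have this property. For semialgebraic mappings they obtained it with a rational exponent $\gamma>0$. They deduced that, near a regular zero $x^*$, the error after $k$ steps is $O(2^{-(1+\gamma)^k})$, and they proposed $\gamma$ as a measure of the rate of convergence.

This bound comes from iterating the worst possible single step. A sequence need not be able to repeat that step, so it may converge faster. Let us call *order* the supremum $\rho$ of the numbers $\mu$ for which an estimate

$$\|x_k-x^*\|\le\|x_0-x^*\|^{\kappa\mu^k}\qquad(k\ge 0)\tag{1.1}$$

holds, with a fixed $\kappa>0$, for all Newton sequences starting near $x^*$. *Which numbers are orders of semialgebraic mappings?*

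One might expect few. Irrational powers, as in $x+|x|^{\pi}$, are not available, and the order of any fixed number of steps is rational or infinite. Consider however the mapping of $\mathbf C=\mathbf R^2$ given by

$$F(z)=z+\frac{3+4i}{5}\,z\left(\max\{0,\operatorname{Re}z-a|\operatorname{Im}z|\}+\frac{|z|^2}{2}\right),\qquad a=\cot\pi\beta,\quad 0<\beta<1.$$

It is piecewise cubic. Near the origin each Newton step turns the error through nearly the same angle, an irrational multiple of $\pi$. The step is quadratic inside a sector of angle $2\pi\beta$ and cubic outside it. We shall see that every Newton sequence starting at a small $z\neq0$ converges with order exactly $2^\beta3^{1-\beta}$. Thus $\gamma=1$ throughout this family, while the order takes every value in $(2,3)$. More generally, any real $\rho>1+\gamma$ is possible in the plane (Theorem 3.5).

That example uses an arbitrary real coefficient. Our main result concerns rational coefficients: in each dimension $n\ge3$, the finite orders are precisely the numbers greater than 1 that are limits of computable nondecreasing sequences of rationals (Theorem 3.8). The construction also shows that no algorithm decides whether the order is at least two (Corollary 3.9). In Section 4 we obtain the same orders for the minimization of smooth strongly convex semialgebraic functions in dimension $n\geq12$. For analytic strongly convex functions, by contrast, the order is an integer or infinite. In all these constructions the order is attained on an open set of starting points, so it is also the classical R-order of the iteration [13, Chapter 9].

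The closest earlier result seems to be that of Favre and Jonsson [5, Theorem A]: the asymptotic attraction rate of a dominant holomorphic fixed point germ of $\mathbf C^2$ is a quadratic integer. It applies to the order of a planar analytic equation whenever the Newton map is dominant. Leite, Saldanha and Tomei [11] showed that the rate of Wilkinson's piecewise smooth iteration is quadratic or cubic according to the regions that an orbit visits. An irrational rotation also underlies the transcendental degree growth found by Bell, Diller and Jonsson [1]. The form of Theorem 3.8 is inspired by the description of entropies due to Hochman and Meyerovitch [6]. Its proof uses the planar encoding of Turing machines from [8, 12]. As in [2, 7], we have to control the runs of a machine from arbitrary configurations.

## 2 Preliminaries

**Notation** We write $t_+=\max\{t,0\}$, and $A\asymp B$ if each quantity is at most a constant times the other. A mapping is *$\mathbf Q$-semialgebraic* if its graph is described by polynomial equations and inequalities with rational coefficients. It is *piecewise polynomial* if it is continuous, and polynomial on each of finitely many polyhedral cones covering the space.

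Let $F:\mathbf R^n\to\mathbf R^n$ be locally Lipschitz and semialgebraic, with Clarke Jacobian $\partial^\circ F$. A zero $x^*$ is *regular* if every element of $\partial^\circ F(x^*)$ is invertible. Such a zero is isolated, so its coordinates are algebraic when $F$ is $\mathbf Q$-semialgebraic. In either setting we may therefore assume $x^*=0$. A *Newton sequence* satisfies

$$x_{k+1}=x_k-\Delta_k^{-1}F(x_k),\qquad \Delta_k\in\partial^\circ F(x_k).$$

We use the following known results.

**Semismoothness estimate** [4, Lemma 4.4] *There is a rational $\gamma>0$ such that $\|\Delta x-F(x)\|=O(\|x\|^{1+\gamma})$ as $x\to0$, uniformly for $\Delta\in\partial^\circ F(x)$.*

**Tarski–Seidenberg principle and Puiseux development** [3] *A set defined by a first-order formula over the ordered field $\mathbf R$ is semialgebraic, and $\mathbf Q$-semialgebraic if the coefficients are rational. The truth of sentences with rational coefficients is decidable. A semialgebraic function of $t>0$ either vanishes near $0$ or is asymptotic to $ct^a$, with $c\ne0$ and $a\in\mathbf Q$.*

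**Equidistribution** [9] *For an irrational rotation of the circle, the proportion of the first $L$ points of an orbit lying in a given arc tends to the normalized length of the arc, uniformly in the initial point.*

**Definition 2.1.** The *$k$-step order* $a_k$ is the supremum of the $a>0$ such that $\|x_k\|\le\|x_0\|^a$ for all Newton sequences starting sufficiently near $0$. The *order* of $F$ is
$$\rho(F)=\sup_{k\ge1}a_k^{1/k}.$$
It is *attained* if there is an open set, with $0$ in its closure, from which every Newton sequence satisfies $(-\log\|x_k\|)^{1/k}\to\rho(F)$.

A multiplicative constant in the inequality would not change $a_k$. Since $\|x_1\|\asymp\|\Delta_0x_0-F(x_0)\|$, the number $a_1-1$ is the best exponent $\gamma$ in the semismoothness estimate. Replacing $F$ by $(x,x')\mapsto(F(x),x')$ preserves every $a_k$, as well as attainment. Examples therefore extend to all higher dimensions.

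**Proposition 2.2.** *Each $a_k$ is rational or infinite, and $a_k^{1/k}\to\rho(F)$. An estimate (1.1) holds for every $\mu\in(1,\rho(F))$ and for no $\mu>\rho(F)$.*

**Proof.** The function $t\mapsto\sup\{\|x_k\|:\|x_0\|=t\}$ is semialgebraic, which gives the first assertion. Clearly $a_{k+l}\ge a_ka_l$, so Fekete's lemma gives the limit. If $1<\mu<\rho(F)$, choose $L$ with $a_L>\mu^L$. Near $0$ the norms $\|x_k\|$ are nonincreasing and $\|x_{k+L}\|\le\|x_k\|^{\mu^L}$. Hence (1.1) holds with $\kappa=\mu^{-L}$. Conversely, (1.1) implies $a_k\ge\kappa\mu^k$. $\square$

**Proposition 2.3 (one variable).** *For $n=1$, the possible orders are $+\infty$ and the square roots of the rational numbers greater than 1.*

**Proof.** On each side of $0$, and close to it, the Newton map is single-valued and semialgebraic. It either vanishes, or has constant sign and size $\asymp|x|^{p_\pm}$ with $p_\pm>1$ rational. The sides visited by a nonterminating sequence are thus determined by the first one, and eventually have period one or two. So the order is $p_+$, $p_-$, $\sqrt{p_+p_-}$ or $+\infty$.

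Conversely, let $p,q>1$ be rational. Put $F(x)=x-x^p$ for $x\ge0$ and $F(x)=x+|x|^q$ for $x<0$. The iterates alternate in sign, and the order is $\sqrt{pq}$. The identity has infinite order. $\square$

**Definition 2.4.** A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals.

Such a number need not be computable. A standard example is $\Omega=\sum2^{-e}\in(0,1)$, where $e\geq1$ ranges over the indices of halting programs.

## 3 Realization results

Throughout this section $1<p<q$ are rational numbers.

### 3.1 Homogeneous models

**Definition 3.1.** A *model* is a mapping $T=T_p+T_q:\mathbf R^m\to\mathbf R^m$ such that, for $d\in\{p,q\}$, the mapping $T_d$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $d$, and $T_d(u)$ is a nonnegative multiple of $T(u)$ for each $u$. The model is *of class $C^j$* if $T_p$ and $T_q$ are $C^j$ away from $0$. It is *narrow* if $\langle u,u'\rangle\ge\frac13\|u\|\|u'\|$ for all $u,u'$ in the support of $T$.

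For $\eta>0$, an *$\eta$-orbit* is a finite or infinite sequence of nonzero vectors such that

$$\|u_{k+1}-\lambda_kT(u_k)\|\le\|u_k\|^\eta\|u_{k+1}\|,\qquad\lambda_k\in[0,1].\tag{3.1}$$

If $u_0$ is small enough, induction gives $\|u_{k+1}\|\le\|u_k\|^{(1+p)/2}$ and

$$\tfrac12\lambda_k\|T(u_k)\|\le\|u_{k+1}\|\le2\|T(u_k)\|,\qquad\angle\big(u_{k+1},T(u_k)\big)\le2\|u_k\|^\eta.\tag{3.2}$$

In particular, for each fixed $B\ge1$, and uniformly over $\eta$-orbits,

$$\sum_kB^k\|u_k\|^\eta\to0\quad\text{as }u_0\to0.\tag{3.3}$$

**Definition 3.2.** A model *has order $\rho$* if the following hold for every $\eta>0$.

(A) For each $\mu\in(1,\rho)$ there is $\kappa>0$ such that, for each $L\geq0$, every $\eta$-orbit $u_0,\dots,u_L$ with $u_0$ small enough (depending on $L$) satisfies $\|u_L\|\le\|u_0\|^{\kappa\mu^L}$.

(B) There are a nonempty open cone $K$ and $c,\delta>0$ such that, along every $\eta$-orbit with $u_0\in K$ and $\|u_0\|<\delta$, all terms satisfy $\|T(u_k)\|\ge c\|u_k\|^q$. If such an orbit is infinite and $\inf\lambda_k>0$, then $(-\log\|u_k\|)^{1/k}\to\rho$.

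Call an index $k$ *slow* if $T_p(u_k)\ne0$. When $\rho=p^\beta q^{1-\beta}$, property (A) follows from a counting condition:

(A′) For each $\beta'>\beta$ there is $C\geq0$ such that, for each $L$, every $\eta$-orbit $u_0,\dots,u_L$ with $u_0$ small enough has at most $\beta'L+C$ slow indices $k<L$.

Indeed, (3.2) then gives $\|u_L\|\le C_L\|u_0\|^{e}$ with $e=(p/q)^C(p^{\beta'}q^{1-\beta'})^L$. It suffices to take $\beta'$ near $\beta$ and $\kappa=\frac12(p/q)^C$.

**Proposition 3.3 (from models to equations).** *Let $T$ be a model of order $\rho$ with $T_p\not\equiv0$, and put*
$$F(x)=x+\frac{T_p(x)}{p-1}+\frac{T_q(x)}{q-1}.$$
*Then $\partial^\circ F(0)=\{I\}$, $a_1=p$, and $\rho(F)=\rho$ is attained. If $T$ is of class $C^\nu$ and $\nu<p$, then $F$ is $C^\nu$.*

**Proof.** By homogeneity, $\|\Delta-I\|=O(\|x\|^{p-1})$ for $\Delta\in\partial^\circ F(x)$. Homogeneity also gives the smoothness assertion. At points of differentiability, Euler's identity yields $F'(x)x-F(x)=T(x)$. This passes to limits and convex combinations, so every Newton sequence satisfies
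$$\Delta_kx_{k+1}=T(x_k).$$
Hence $\|x_1\|\asymp\|T(x_0)\|$ and $a_1=p$.

Moreover, a Newton sequence starting near $0$ is an $\eta$-orbit until it vanishes, with $\eta=(p-1)/2$ and $\lambda_k=1$. Property (A) gives $a_L\ge\kappa\mu^L$, whence $\rho(F)\ge\rho$. By (B), sequences starting in $K$ near $0$ never vanish and satisfy $(-\log\|x_k\|)^{1/k}\to\rho$. Proposition 2.2 then gives $\rho(F)\le\rho$. $\square$

### 3.2 Real coefficients

**Lemma 3.4.** *Let $p<\rho<q$ and $j\ge1$. There is a $C^j$ model of order $\rho$ in $\mathbf R^2$, with $K=\mathbf R^2\setminus\{0\}$. If $p=2$ and $q$ is an odd integer, it may instead be taken piecewise polynomial. There is also a narrow $C^j$ model of order $\rho$ in $\mathbf R^3$.*

**Proof.** Write $\rho=p^\beta q^{1-\beta}$. Let $\omega=(3+4i)/5$, which is not an algebraic integer and hence not a root of unity. Put

$$T(z)=\big(\psi(z)|z|^{p-1}+|z|^{q-1}\big)\,\omega z,\qquad\psi(z)=\Big(\frac{\operatorname{Re}z}{|z|}-\cos\pi\beta\Big)_+^{j+1}.$$

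For the piecewise polynomial version, use $\psi(z)=(\operatorname{Re}z-\cot(\pi\beta)|\operatorname{Im}z|)_+/|z|$. In both cases $\psi(z)>0$ exactly when $|\arg z|<\pi\beta$.

By (3.2) and (3.3), the arguments of an $\eta$-orbit stay arbitrarily close to an orbit of the rotation by $\omega$ when $u_0$ is small. Equidistribution, applied to a slightly enlarged arc, gives (A′).

For (B), note that $|T(z)|\ge|z|^q$. Consider an infinite orbit with $\inf\lambda_k>0$. The sequence $\omega^{-k}u_k/|u_k|$ converges, so the arguments of $u_k$ are equidistributed. By (3.2), the ratios $\log|u_{k+1}|/\log|u_k|$ lie in $[p-o(1),q+o(1)]$. For each $\epsilon>0$, they tend to $p$ along the indices with $|\arg u_k|\le\pi\beta-\epsilon$. They tend to $q$ along those with $|\arg u_k|\ge\pi\beta$. Their geometric means therefore tend to $\rho$, which proves (B).

Finally, let $\theta(s)=(s-\frac14)_+^{j+1}(\frac12-s)_+^{j+1}$. On $\mathbf R\times\mathbf C$ define
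$$\widetilde T(t,z)=\theta(|z|/t)\big(\psi(z)|z|^{p-1}+|z|^{q-1}\big)(t,\omega z)$$
for $t>0$, and $\widetilde T=0$ otherwise. This model is narrow. Along a small $\eta$-orbit $u_k=(t_k,z_k)$ with at least two terms, we have $|z_k|\asymp\|u_k\|$. The $z_k$ then form an $\eta/2$-orbit of $T$, with factors $\lambda_k\theta(|z_k|/t_k)$. By (3.2) and (3.3), the total variation of $|z_k|/t_k$ is arbitrarily small. Thus (A) and (B) pass to $\widetilde T$, with $K=\{t/3<|z|<2t/5\}$. $\square$

**Theorem 3.5.** *Let $n\ge2$, let $\gamma>0$ be rational, and let $\rho>1+\gamma$ be real. There is a $C^1$ semialgebraic mapping $F:\mathbf R^n\to\mathbf R^n$, with a regular zero at $0$, such that $a_1=1+\gamma$ and $\rho(F)=\rho$ is attained. If $\gamma=1$, the mapping may instead be taken piecewise polynomial. For $n=2$, the order is attained from every small $x_0\ne0$.*

**Proof.** Apply Lemma 3.4 and Proposition 3.3 with $p=1+\gamma$ and an odd integer $q>\rho$. $\square$

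The example in the introduction is the case $p=2$, $q=3$.

### 3.3 Rational coefficients

We now replace the rotation by a Turing machine. Our machines are deterministic and have one two-sided tape. The head may move left, move right or stay. A *run* may start in any state, with arbitrary tape contents. Some states are declared slow, and a step made from such a state is a *slow step*.

**Lemma 3.6 (prescribed frequency).** *Let $0<\beta<1$, with $1/\beta$ lower semicomputable. There is a machine with the following properties.*

(i) *For each $\beta'>\beta$ there is $C$ such that every run of $L$ steps has at most $\beta'L+C$ slow steps.*

(ii) *The run from the initial state on a tape of zeros is infinite and never moves left of its first cell. Its proportion of slow steps tends to $\beta$.*

**Proof.** The machine will increment a binary counter, pausing for a time that depends on the length of the carry. We first choose these pauses.

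Take an integer $M$ so large that $\alpha=M(1/\beta-1)-11>0$. Some program prints a nondecreasing sequence of nonnegative rationals tending to $\alpha$. Run it for $\ell$ steps, take the last number printed (or $0$), and round down to a multiple of $2^{-\ell}$. This gives a nondecreasing sequence $\alpha_\ell\to\alpha$. Define $e(\ell)$ recursively as the largest integer such that
$$\sum_{i=0}^{\ell}(i+1)2^{-i}e(i)\le\alpha_\ell .$$
Then $e(\ell)\ge0$, and the two sides differ by less than $(\ell+1)2^{-\ell}$. Put $\sigma(\ell)=2^{\lfloor\ell/2\rfloor}+e(\ell)$. Since $\sum_{\ell\geq0}(\ell+1)2^{\lfloor\ell/2\rfloor-\ell}=10$, we obtain

$$\sum_{\ell\ge0}(\ell+1)2^{-\ell}\sigma(\ell)=\alpha+10.\tag{3.4}$$

All numbers involved have $O(\ell)$ binary digits. Thus $\sigma(\ell)$ can be computed in time polynomial in $\ell$ and in space $O(\ell)$. With a large enough alphabet, $\ell+1$ cells suffice.

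*The machine.* It works in rounds. A round begins in the initial state, at a cell that we number $0$. The machine first makes $M$ steps without moving. The $M$ states used for this are the only slow ones, and serve no other purpose.

It then marks cell $0$ and moves right across the letters $1$. If the first other letter is not $0$, it halts. Otherwise it has found a word $1^\ell0$ in cells $1,\dots,\ell+1$, and we call $\ell$ the *level* of the round. During this first trip it overwrites these cells with clean work symbols and marks the last one.

The machine makes exactly $\sigma(\ell)$ sweeps from cell $0$ to cell $\ell+1$ and back, including the first. On the last return it writes $0^\ell1$ in cells $1,\dots,\ell+1$. One more step, at cell $0$, restores the initial state.

To obtain exactly $\sigma(\ell)$ sweeps, use two tracks. The first counts the sweeps in binary. The second carries out one step of the computation of $\sigma(\ell)$ per sweep. Once that computation has ended, the two numbers are compared on each rightward trip. For large $\ell$ it ends before sweep number $2^{\lfloor\ell/2\rfloor}\leq\sigma(\ell)$. The finitely many other levels are handled by the finite control.

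A round of level $\ell$ therefore lasts $\tau(\ell)=M+1+2(\ell+1)\sigma(\ell)$ steps. By (3.4),

$$\sum_{\ell\ge0}2^{-\ell-1}\tau(\ell)=M/\beta.\tag{3.5}$$

*Proof of* (i). Before its first visit to the initial state, a run makes at most $M$ slow steps. Afterwards it consists of rounds, the last possibly incomplete. Each complete round increments the counter, whose lowest digit is in cell $1$.

Fix $J\geq1$. If $2^J$ consecutive rounds are completed, then cells $1,\dots,J$ hold binary digits at the start of each, and run through all their values. For each $\ell<J$, exactly $2^{J-\ell-1}$ of these rounds have level $\ell$. Together they last at least $2^J\tau_J$ steps, where $\tau_J=\sum_{\ell<J}2^{-\ell-1}\tau(\ell)$. A run of $L$ steps thus has at most
$$M\big(L/\tau_J+2^J+2\big)$$
slow steps. By (3.5), $M/\tau_J\to\beta$.

*Proof of* (ii). On a tape of zeros, the level of the $i$th round is the exponent of $2$ in $i$. Among the first $R$ rounds, the proportion of level $\ell$ is at most $2^{-\ell}$ and tends to $2^{-\ell-1}$. By dominated convergence and (3.5), their total duration $D_R$ satisfies $D_R/R\to M/\beta$. They contain $MR$ slow steps, and $D_{R+1}/D_R\to1$. $\square$

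**Lemma 3.7.** *Let $\rho\in(p,q)$ be lower semicomputable and let $j\ge1$. There is a narrow $C^j$ model of order $\rho$ in $\mathbf R^3$, with $T_p$ and $T_q$ both $\mathbf Q$-semialgebraic. If $p$ and $q$ are integers, these may instead be taken piecewise polynomial, with rational data.*

**Proof.** Write $\rho=p^\beta q^{1-\beta}$. The number $1/\beta=\log(q/p)/\log(q/\rho)$ is a computable increasing function of $\rho$, so Lemma 3.6 applies.

*Encoding.* Represent a configuration with state $s$, tape $(c_i)$ and head at $c_0$ by the pair of words $(s\,c_{-1}c_{-2}\cdots,\ c_0c_1\cdots)$. Suppose that in state $s$ the machine reads $c$, writes $c'$ and enters $s'$. For each tape letter $b$, this instruction replaces the prefixes $(sb,c)$ by
$$(s'c'b,\ \varnothing),\qquad(s'b,\ c')\qquad\text{or}\qquad(s',\ bc'),$$
according as the head moves right, stays or moves left. Introduce a new symbol $*$, standing for an infinite string of zeros. For each rule $(v,0)\to(v',w')$, add the rule $(v,*)\to(v',w'*)$. List all the rules as $(v_i,w_i)\to(v_i',w_i')$. Put $d_i=p$ for slow rules and $d_i=q$ for the others.

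Number the states, the letters and $*$ from $1$ to $A$. Let $B=2A+1$ and $\phi_a(t)=(2a-1+t)/B$. For a word $v=a_1\cdots a_l$, write $\phi_v=\phi_{a_1}\circ\dots\circ\phi_{a_l}$, and set $\Phi_{v,w}=\phi_v\times\phi_w$. The closed rectangles $R_i=\Phi_{v_i,w_i}([0,1]^2)$ are pairwise disjoint. Define the affine maps $S_i=\Phi_{v_i',w_i'}\circ\Phi_{v_i,w_i}^{-1}$.

Suppose that $z_k\in R_{i_k}$ and $z_{k+1}=S_{i_k}z_k$. Then the rules $i_k$ describe a run of the machine. To see this, attach to $t\in[0,1]$ its address: the longest word, finite or infinite, all of whose finite prefixes $v$ satisfy $t\in\phi_v([0,1])$. The address of $\phi_v(t)$ is $v$ followed by that of $t$, so $S_i$ acts on pairs of addresses by rule $i$. Now cut each address just before its first symbol that is not a tape letter, disregarding the leading state, and complete finite words by zeros. This gives successive configurations of the machine.

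*The model.* Write $R_i=\{l_{i1}\ge0,\dots,l_{i4}\ge0\}$, with rational affine functions $l_{ih}$, and let $\psi_i=\prod_h(l_{ih})_+^{j+1}$. For $t>0$ and $z\in\mathbf R^2$ put

$$T(t,tz)=\sum_i\psi_i(z)\,t^{d_i}\,(1,S_iz),\tag{3.6}$$

and let $T=0$ for $t\le0$. This is a $C^j$ model. It is narrow, being supported in the cone over $\{1\}\times[0,1]^2$. For the piecewise polynomial version take $\psi_i=(\min_hl_{ih})_+$. Each term of (3.6) is then the product of a piecewise linear function, the monomial $t^{d_i-2}$ and a linear map.

*Property* (A′). Let $u_0,\dots,u_L$ be a small $\eta$-orbit. For $k<L$ we have $T(u_k)\ne0$, so $u_k=(t_k,t_kz_k)$ with $z_k$ in some $R_{i_k}$. By (3.2), $u_{k+1}$ has a positive first coordinate, and

$$\|z_{k+1}-S_{i_k}z_k\|\le C\|u_k\|^\eta.\tag{3.7}$$

For fixed $L$ there are finitely many itineraries $(i_0,\dots,i_{L-1})$. If one occurs for arbitrarily small $u_0$, compactness and (3.7) yield an exact orbit of the maps $S_i$ with that itinerary. Hence, for small $u_0$, every itinerary describes a run. Lemma 3.6(i) gives (A′).

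*Property* (B). Represent the run of Lemma 3.6(ii) by finite words $(V_k,W_k)$, starting from $(s_00,*)$, where $s_0$ is the initial state. The last symbols of these two words are never removed, and their lengths are at most $2k+2$. Let $i_k$ be the rule used at step $k$, and let $\Phi_k=\Phi_{V_k,W_k}$. Then $S_{i_k}\circ\Phi_k=\Phi_{k+1}$.

Take for $K$ the open cone over $\{1\}\times\Phi_0((\frac13,\frac23)^2)$. Along an $\eta$-orbit starting in $K$, put $\zeta_k=\Phi_k^{-1}(z_k)$. As long as $\zeta_k\in[0,1]^2$, we have $z_k\in R_{i_k}$, and (3.7) gives
$$\|\zeta_{k+1}-\zeta_k\|\le CB^{2k+4}\|u_k\|^\eta.$$
By (3.3) and induction, all $\zeta_k$ lie in $[\frac14,\frac34]^2$ if $u_0$ is small. Therefore $z_k$ belongs to
$$\Phi_{v_{i_k},w_{i_k}}\big([1/B,1-1/B]^2\big),$$
where $\psi_{i_k}$ is bounded below by a positive constant. Thus $\|T(u_k)\|\asymp\|u_k\|^{d_{i_k}}$. If the orbit is infinite and $\inf\lambda_k>0$, then
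$$\log\|u_{k+1}\|/\log\|u_k\|=d_{i_k}+o(1).$$
By Lemma 3.6(ii), the geometric means of these ratios tend to $\rho$. $\square$

**Theorem 3.8.** *Let $n\ge3$ and $1<\rho<+\infty$. The following are equivalent.*

(i) *$\rho$ is the order of a locally Lipschitz $\mathbf Q$-semialgebraic mapping $F:\mathbf R^n\to\mathbf R^n$ at a regular zero.*

(ii) *$\rho$ is lower semicomputable.*

*In that case $F$ can be chosen with attained order and of class $C^\nu$, for any given integer $1\le\nu<\rho$. If $\rho>2$, it can instead be chosen piecewise polynomial of degree at most $\lfloor\rho\rfloor+1$, again with attained order.*

**Proof.** Assume (i). For an integer $k\geq1$ and a rational $\mu>1$, consider the statement that $\|x_k\|\le\|x_0\|^{\mu^k}$ for all Newton sequences starting in some neighborhood of $0$. By Carathéodory's theorem, $\partial^\circ F$ has a first-order definition. The statement is therefore a sentence with rational coefficients, and is decidable uniformly in $(k,\mu)$. We can thus enumerate the $\mu$ for which it holds for some $k$. Their supremum is $\rho$, which proves (ii).

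Conversely, apply Lemma 3.7 and Proposition 3.3 with rationals $\nu<p<\rho<q$. For the last assertion take $p=2$ and $q=\lfloor\rho\rfloor+1$. $\square$

For example, some piecewise cubic mapping of $\mathbf R^3$ with rational coefficients has order $2+\Omega$.

**Corollary 3.9.** *No algorithm decides whether $\rho(F)\ge2$, given a $C^1$ $\mathbf Q$-semialgebraic mapping $F:\mathbf R^3\to\mathbf R^3$ with $F(0)=0$ and $F'(0)=I$.*

**Proof.** Fix the machine of Lemma 3.6 for $\beta=1/(1+\Omega)$, and let $p=3/2$. From each rational $q>p$, formula (3.6) and Proposition 3.3 effectively produce a mapping of order $p^\beta q^{1-\beta}$. This order is at least $2$ exactly when $q\ge q_0$, where $p^\beta q_0^{1-\beta}=2$. A decision procedure would compute $q_0$, and hence $\beta=\log(q_0/2)/\log(q_0/p)$, which is impossible. $\square$

## 4 An application: minimization of strongly convex functions

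Suppose now that $F=\nabla f$, where $f$ is strongly convex with minimizer $0$. Being a gradient restricts the dynamics.

**Remark 4.1.** If $f$ is analytic, the order is an integer or infinite. Indeed, unless $f$ is quadratic, we may write $f=f(0)+\frac12\|x\|^2+P(x)+O(\|x\|^{d+1})$ in suitable linear coordinates, with $P\ne0$ homogeneous of degree $d\ge3$. The Newton map is $(d-2)\nabla P(x)+O(\|x\|^d)$. At a maximizer $e$ of $|P|$ on the unit sphere, $\nabla P(e)$ is a nonzero multiple of $e$. So no iterate of $\nabla P$ vanishes identically, and $a_k=(d-1)^k$.

A smooth homogeneous gradient has such an invariant line, so we cannot use our models directly. Instead we pass the error around four orthogonal copies of $\mathbf R^3$, inside regions whose angular widths tend to zero at different speeds.

**Theorem 4.2.** *Let $n\ge12$, let $\nu\ge1$ be an integer, and let $\rho>\nu$ be real. There is a strongly convex semialgebraic $C^{\nu+1}$ function $f:\mathbf R^n\to\mathbf R$, with minimizer $0$, such that $\rho(\nabla f)=\rho$ is attained. It can be chosen $\mathbf Q$-semialgebraic if and only if $\rho$ is lower semicomputable.*

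**Proof.** Necessity in the last assertion follows from Theorem 3.8. For the construction we may take $n=12$.

*Step 1: parameters.* Let $\chi:[0,\infty)\to[0,1]$ be nonincreasing and $C^{\nu+1}$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. On $[\frac12,1]$ take it to be a polynomial with rational coefficients, of some degree $D$. Fix $a\in(1,\rho)$. Choose positive rationals $\epsilon_1,\epsilon_2,\epsilon_3$ and rationals $p<\rho<q$ such that, with $\epsilon=\epsilon_3$,

$$\epsilon_1+\epsilon_2<\epsilon_3<a\epsilon_1,\tag{4.1}$$

$$\begin{gathered}1+\epsilon<a<p-\epsilon,\qquad(\nu+1)\epsilon<p-\nu,\qquad6D\epsilon<p-1,\\ q(1+\epsilon)<a+p-1,\qquad q<p+\epsilon_1.\end{gathered}\tag{4.2}$$

To do so, first scale down a solution of (4.1) until (4.2) holds with $p=q=\rho$. Then take $p$ and $q$ close to $\rho$. Let $T$ be a narrow $C^{\nu+1}$ model of order $\rho$ in $\mathbf R^3$. We take it from Lemma 3.7 if $\rho$ is lower semicomputable, and from Lemma 3.4 otherwise.

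*Step 2: the function.* Write $y=(y^0,y^1,y^2,y^3)\in(\mathbf R^3)^4$, with indices modulo $4$. Put
$$s_i=\frac{\|y^i\|^2}{\|y^0\|^{2+2\epsilon_i}}\quad(i=1,2,3),\qquad g_0(y)=\chi(s_1)\chi(s_2)\chi(s_3)\,\langle y^1,T(y^0)\rangle,$$
with $g_0=0$ when $y^0=0$. Define the *horn*
$$H_0=\{y:\ y^0\in\operatorname{supp}T\setminus\{0\},\ s_1,s_2,s_3<1\},$$
and call a point of $H_0$ *centered* if $s_1\le\frac12$. Replacing each $y^i$ by $y^{l+i}$ defines $g_l$, $H_l$ and its centered points. Near the origin the closures of the horns meet only at $0$, and $\|y^l\|/\|y\|\to1$ on $H_l$. We call $y^l$ the *main block* of a point of $H_l$. Set
$$g=g_0+g_1+g_2+g_3,\qquad h(y)=\int_0^1g(\tau y)\,\tau^{-3}\,d\tau .$$

The function $g$ is $C^{\nu+1}$ away from $0$, and $\nabla g=0$ outside the horns. Each differentiation costs at most a factor $\|y\|^{-1-\epsilon}$. Hence the derivatives of order $j\le\nu+1$ are $O(\|y\|^{p+1-j(1+\epsilon)})$ near $0$. By (4.2) they tend to zero, and we may differentiate under the integral. Thus $g$ and $h$ are $C^{\nu+1}$ and obey the same bounds. In particular,

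$$\|\nabla g(y)\|+\|\nabla h(y)\|=o(\|y\|^a),\qquad\nabla^2h(y)=o(1).\tag{4.3}$$

Differentiating $h(ty)=t^2\int_0^tg(\tau y)\tau^{-3}d\tau$ at $t=1$ gives $\langle y,\nabla h(y)\rangle-2h(y)=g(y)$.

The function $h$ is semialgebraic. Indeed, $s_i(\tau y)=\tau^{-2\epsilon_i}s_i(y)$. So $(0,1)$ splits into boundedly many intervals, with endpoints semialgebraic in $y$, on which the integrand is a finite sum of terms $c(y)\tau^e$. Here $c$ is semialgebraic, and $e$ is rational with $e\ge p-2-6D\epsilon>-1$. Integration therefore produces only rational powers. The same argument works over $\mathbf Q$.

Multiply $h$ by $\chi(\|y\|^2/\delta^2)$, with $\delta$ small and rational. This changes nothing near $0$ and gives $\|\nabla^2h\|\le\frac12$ everywhere. Let $f$ be the Fenchel conjugate of $\frac12\|y\|^2-h(y)$. It is strongly convex, $C^{\nu+1}$ and semialgebraic, over $\mathbf Q$ if $T$ is. Its minimizer is $0$.

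If $y=\nabla f(x)$, then $x=y-\nabla h(y)$ and $\nabla^2f(x)^{-1}=I-\nabla^2h(y)$. Near $0$, the Newton successor of $x$ is therefore
$$\nabla^2h(y)y-\nabla h(y)=\nabla g(y).$$
We follow the gradients $y_k=\nabla f(x_k)$, for which $\|y_k\|\asymp\|x_k\|$. By (4.3), the successor $z$ of a small $y$ satisfies

$$z=\nabla g(y)+o(\|z\|^a),\qquad\|z\|=o(\|y\|^a).\tag{4.4}$$

If $y$ lies in no horn, then $z=0$.

*Step 3: the possible transitions.* Let $y\in H_0$ be small; the other horns are symmetric. Put $r=\|y^0\|$ and $R=\|z\|$, so that $R\le r^a$. Write
$$\lambda=\chi(s_1)\chi(s_2)\chi(s_3),\qquad b_i=-\partial\lambda/\partial s_i\ge0,\qquad P=\langle y^1,T(y^0)\rangle.$$
By Definition 3.1, $T'(y^0)y^0=d\,T(y^0)$ for some $d\in[p,q]$. Let $\nabla_i$ denote the gradient with respect to $y^i$, and $\delta_{i1}$ the Kronecker symbol. Then

$$\nabla_ig=\delta_{i1}\lambda T(y^0)-2b_iP\,r^{-2-2\epsilon_i}y^i\qquad(i=1,2,3),\tag{4.5}$$

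$$\langle y^0,\nabla_0g\rangle=\Big(d\lambda+2\sum_{i=1}^3(1+\epsilon_i)s_ib_i\Big)P.\tag{4.6}$$

All terms in the parentheses are nonnegative, and $b_i=0$ unless $s_i\ge\frac12$. Hence $b_i|P|\le r\|\nabla_0g\|$, and (4.5) yields
$$\|\nabla_ig-\delta_{i1}\lambda T(y^0)\|\le2r^{-\epsilon_i}\|\nabla_0g\|.$$

Suppose first that $z\in H_l$ with $l\in\{1,2,3\}$. Then $\|z^0\|\le R^{1+\epsilon_{4-l}}$, so $\|\nabla_0g\|\le2R^{1+\epsilon_{4-l}}$ by (4.4). Since $R\le r^a$, we obtain

$$\|z^i-\delta_{i1}\lambda T(y^0)\|\le5R^{\,1+\epsilon_{4-l}-\epsilon_i/a}\qquad(i=1,2,3).\tag{4.7}$$

If $l=2$ or $l=3$, take $i=l$. By (4.1) the exponent exceeds $1$, which contradicts $\|z^l\|/R\to1$. Thus $l=1$, and we say that the step *advances*. In that case (4.7) with $i=2$ gives $\|z^2\|=o(R^{1+\epsilon_1})$, so $z$ is centered. With $i=1$ it shows that the main blocks $y^0,z^1$ satisfy (3.1) for $\eta=\epsilon_3-\epsilon_1$.

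Suppose next that $z\in H_0$; we call such a step *idle*. Direct differentiation gives $\|\nabla_0g\|=O(r^{p+\epsilon_1})$. Since $\|z^0\|/R\to1$, it follows from (4.2) and (4.4) that $R\le\|y\|^q$.

No idle step starts at a centered point. There $b_1=0$, so (4.5) and (4.6) give
$$\langle y^0,\nabla_0g\rangle=d\langle y^1,\nabla_1g\rangle-\sum_{i=2}^3(1+\epsilon_i)\langle y^i,\nabla_ig\rangle=o(rR).$$
Hence $\langle y^0,z^0\rangle=o(rR)$. For $z\in H_0$ this would contradict the narrowness of $T$.

*Step 4: the order is at least $\rho$.* Fix $\mu\in(1,\rho)$ and $L$, and let $y_0$ be small. If $y_{L+1}\ne0$, then $y_0,\dots,y_L$ all lie in horns. By Step 3, the first $L$ steps consist of some number $l$ of idle steps followed by $L-l$ advancing steps. The main blocks of $y_l,\dots,y_L$ form an $\eta$-orbit. Property (A) and $q>\mu$ give
$$\|y_{L+1}\|\le\|y_L\|\le2\|y_0\|^{q^l\kappa\mu^{L-l}}\le2\|y_0\|^{\kappa\mu^L}.$$
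Thus $a_{L+1}\ge\kappa\mu^L$, and $\rho(\nabla f)\ge\rho$.

*Step 5: the order $\rho$ is attained.* Let $K$ be the cone in (B). Consider the open set of small $y\neq0$ with $y^0\in K$ and

$$\|y^1\|<\|y^0\|^a,\qquad s_2<\tfrac12,\qquad s_3<\tfrac12.\tag{4.8}$$

These conditions imply $s_1<\frac12$, so
$$\nabla g(y)=\big(T'(y^0)^{\top}y^1,\ T(y^0),\ 0,\ 0\big).$$
By (B), $\|T(y^0)\|\ge cr^q$. By (4.2), the first block is then $O(r^{a+p-1})=o(\|T(y^0)\|^{1+\epsilon})$. From (4.4) we deduce
$$\|z^1-T(y^0)\|+\|z^2\|+\|z^3\|=o(R^a),\qquad\|z^0\|=o(R^{1+\epsilon}).$$
So $z$ satisfies (4.8) with the indices shifted by one, and $y^0,z^1$ satisfy (3.1) with $\lambda=1$. Property (B) supplies the lower bound on $\|T(z^1)\|$, and the argument repeats. The main blocks therefore form an infinite $\eta$-orbit starting in $K$, with all $\lambda_k=1$. Hence $(-\log\|x_k\|)^{1/k}\to\rho$.

Since $\nabla f$ is a homeomorphism, the corresponding starting points form an open set with $0$ in its closure. Proposition 2.2 completes the proof. $\square$

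**Remark 4.3.** We have not determined the orders of $\mathbf Q$-semialgebraic mappings of the plane, nor the least dimension in which Theorem 4.2 holds.
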